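# GENERIC UNIFORM CONVERGENCE AT THE POINTWISE RATE: A SHARP UNION BOUND FOR ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

This paper considers random criterion functions $G(\theta)$ formed by summing, with arbitrary random coefficients, a function that is jointly real analytic on a compact set of data vectors and $p$-dimensional parameters. For such criteria, pointwise bounds imply uniform ones, provided that they survive reweighting of the data by bounded Lipschitz functions. Stochastic equicontinuity is not assumed, and dependence and heterogeneity are unrestricted.

There are three main conclusions. (1) If each reweighted $|G(\theta)|$ exceeds a nonrandom threshold $w(\theta)$ with probability at most $\alpha$, then $|G(\theta)|$ exceeds $(1+\epsilon)w(\theta)$ for some $\theta$ with probability at most $C\epsilon^{-p/2}\alpha$, for $0<\epsilon\le1$. The constant does not depend on $w$, the sample size, or the distribution of the data. The exponent is optimal in every model that satisfies a rank condition. (2) Under any nonrandom normalization that keeps the reweighted criteria bounded along nonrandom parameter sequences, convergence along such sequences is uniform, whether it is in probability, almost sure, or in distribution. (3) These results give relative-error uniform laws of large numbers, uniform exponential inequalities with the pointwise exponents, and, for independent data under a pointwise Lindeberg condition, valid sup-$t$ tests without trimming.

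## 1. INTRODUCTION

This paper studies the passage from pointwise to uniform statements about a random function. Following Andrews [2], we call such a result *generic* if it takes the pointwise statement as given, without asking what probabilistic structure produced it.

The generic results of Andrews [1,2], Newey [14], and Pötscher and Prucha [18] need a second ingredient, namely stochastic equicontinuity (SE) or a substitute for it. They do not say whether a pointwise rate, tail bound, or distributional approximation carries over. Their primitive conditions are also ill suited to criteria whose natural scale varies with the parameter, as it does near a point where identification fails or the variance of a score vanishes. Even $\theta'S/|\theta|$, with $S$ standard normal in $R^2$, violates SE in the Euclidean metric on the punctured unit disc.

We show that in analytic models the second ingredient is itself a consequence of pointwise bounds. A leading case is
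$$G(\theta,\phi)=\sum_{t=1}^n\phi(X_t)R_t's(X_t,\theta),\qquad G(\theta)=G(\theta,1),$$
possibly centered. Here $s$ is real analytic near a compact set containing all values of $(X_t,\theta)$, the parameter $\theta$ lies in $R^p$, and the joint law of the $(X_t,R_t)$ is arbitrary. Let $\Phi$ be the unit ball of bounded Lipschitz functions. For every positive nonrandom function $w$ and every $\epsilon\in(0,1]$, we prove
$$P\big(|G(\theta)|>(1+\epsilon)w(\theta)\text{ for some }\theta\big)\le C\epsilon^{-p/2}\sup_{\theta}\sup_{\phi\in\Phi}P\big(|G(\theta,\phi)|>w(\theta)\big).\tag{1.1}$$
The constant depends only on $s$ and the compact set. The multipliers $\phi$ cannot be omitted. They usually cost little, however, because they preserve independence and mixing and do not increase absolute moments.

The paper makes three contributions. First, it proves (1.1) and shows that the exponent $p/2$ is best possible under a rank condition. The function $w$ need not be continuous or bounded away from zero, so it may be any positive pointwise quantile bound.

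Second, it shows that after division by *any* $w$ and a nonrandom reparametrization, the criterion satisfies a Lipschitz condition of the type used in Assumption SE-1 of [2]. The Lipschitz constant is controlled by a bounded number of pointwise statistics. The new metric changes with $w$, but it is totally bounded uniformly in $w$. Thus, as in [2], total boundedness is the property that matters. Generic theorems for three modes of convergence follow.

Third, it derives uniform laws of large numbers (LLN's) with no domination or equicontinuity assumption, uniform exponential inequalities with no factor depending on $n$, and a bootstrap theorem for studentized suprema whose variances may vanish.

The earlier results that we know for parameter-dependent normalizations rely on particular probabilistic structures. Hotelling [13], Davies [7], and Sun [20] treat smooth Gaussian fields, and their constants are lengths or volumes that depend on the covariance function. Inequality (1.1) recovers the order of their tail formulae with one constant for all designs. The ratio inequalities of Giné and Koltchinskii [11] and Portier [17] cover much larger function classes, but they concern independent data and in general involve logarithmic factors. Closest in spirit are Watanabe [22], who resolves the singularities of an analytic model under a fixed i.i.d. law, and Gassiat and van Handel [10], who bound the entropy of normalized mixture classes with constants that depend on the true density.

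The results have two limitations. The constant in (1.1) is not explicit. Also, variables that enter through $s$ must be bounded, although those that enter through $R_t$ need not be. We show that (1.1) can fail if $X_t$ is unbounded or if $s$ is only infinitely differentiable.

Section 2 establishes the generic results. Section 3 specializes them to sums and gives the counterexamples.

## 2. GENERIC UNIFORM CONVERGENCE

### 2.1. Preliminaries

**Assumption AN.** The sets $\mathcal X\subset R^d$ and $\Gamma\subset R^{d'}$ are compact, $\Theta\subset R^p$ is bounded, and $p\ge1$. The function $s(x,\theta,\gamma)$ takes values in $R^m$ and is real analytic on an open set containing $\mathcal X\times\overline\Theta\times\Gamma$.

The index $\gamma$ might be a true parameter value. It is nonrandom, it may vary with $n$, and we suppress it. The letter $C$ denotes constants that depend only on $(s,\mathcal X,\Theta,\Gamma)$.

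Let $\Phi$ be the set of functions on $\mathcal X$ with $\|\phi\|_{BL}=\sup|\phi|+\mathrm{Lip}(\phi)\le1$. It is compact in the uniform metric. Let $M$ be a random $R^m$-valued signed Borel measure on $\mathcal X$. By this we mean that every realization has finite total variation and that integrals of continuous functions are random variables. Define
$$G(\theta,\phi)=\int\phi(x)s(x,\theta)'M(dx),\qquad G(\theta)=G(\theta,1).$$

A *normalization* is any nonrandom function $w:\Theta\to(0,\infty]$. The value $\infty$ removes a point from consideration. Choose a countable subset of $\{w<\infty\}$ whose points $(\theta,w(\theta))$ are dense in the graph of $w$ over that set. Since $G$ is continuous in $\theta$, the supremum of $|G|/w$ over this subset equals its supremum over $\Theta$. Hence
$$\sup_\Theta|G|/w\ \text{ is an increasing limit of maxima over nonrandom finite subsets of }\{w<\infty\}.\tag{2.1}$$
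In particular, it is measurable. We ignore the trivial case $w\equiv\infty$.

### 2.2. Finite Generation of Analytic Families

A *family* in $d$ variables is a set of germs at $0\in R^d$ of the form $\{F(y,\cdot):y\in Y\}$, where $Y$ is a compact subset of a Euclidean space and $F$ is real analytic near $Y\times\{0\}$. The germs may be scalar or vector valued. A finite union of families is a family, as one sees by placing the index sets far apart in a common space. The sums, products, and tuples of members of finitely many given families also form families.

We use two classical facts; see, for example, Ruiz [19].

(F1) The real analytic germs at a point form a Noetherian local integral domain. If $\mathfrak m$ is its maximal ideal, then every ideal $\mathfrak a$ equals $\bigcap_j(\mathfrak a+\mathfrak m^j)$, by Krull's theorem.

(F2) If $h(z,u)$ is a germ at the origin and $h(0,u)$ has a zero of finite order $\nu\ge0$ in the scalar variable $u$, then every germ can be written as $ah+\sum_{l<\nu}R_l(z)u^l$ with $a$ and $R_l$ analytic. This is Weierstrass division.

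**LEMMA 1.** *For every scalar family there is a family $\mathcal H$, not containing the zero germ, such that each member of the first family is a constant multiple of a member of $\mathcal H$.*

**LEMMA 2.** *For every family $\mathcal F$ there are an integer $N$ and a scalar family $\mathcal C$ with the following property. Each finite set $V\subset\mathcal F$ has a subset $V_0$ of at most $N$ elements such that every member of $V$ is a linear combination of the members of $V_0$ with coefficients in $\mathcal C$.*

**Comment.** Lemma 1 is a standard device; compare Denef and van den Dries [8] and the use of Bautin ideals in Yomdin [23]. Lemma 2 says more than (F1), because the generators belong to $V$ and neither $N$ nor $\mathcal C$ depends on $V$. Its proof combines Cramer's rule with division in one variable. This is Hermann's elimination method, which Aschenbrenner [3] adapted to restricted power series.

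**Proof of Lemma 1.** Fix $y_0\in Y$ and write $F(y,x)=\sum_\beta a_\beta(y)x^\beta$ near $(y_0,0)$. By (F1), there is a $k$ such that the $a_\beta$ with $|\beta|\le k$ generate the ideal of all the $a_\beta$ at $y_0$. In the ring of germs at $(y_0,0)$, let $\mathfrak a$ be generated by the products $a_\beta x^\alpha$ with $|\beta|\le k$ and $|\alpha|=k+1$.

The tail $\sum_{|\beta|>k}a_\beta x^\beta$ lies in $\mathfrak a+\mathfrak m^j$ for every $j$, and hence in $\mathfrak a$. Therefore
$$F(y,x)=\sum_{|\beta|\le k}a_\beta(y)F_\beta(y,x)$$
near $(y_0,0)$, where $F_\beta$ is analytic and $F_\beta-x^\beta$ has only terms of degree greater than $k$ in $x$. Let $y$ range over a small closed ball around $y_0$, and let $v$ range over unit vectors. The germs $\sum_\beta v_\beta F_\beta(y,\cdot)$ form a family. None of them is zero, and each $F(y,\cdot)$ is a multiple of one of them. Finitely many such balls cover $Y$. ∎

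**Proof of Lemma 2.** We use induction on $d$, for all dimensions of the values at once. Regard the members of $V$ as the columns of a matrix. Let $r$ be its rank over the field of fractions of the ring of germs. The case $r=0$ is trivial. Below, the columns of a minor may be taken in any order and may be repeated.

If $d=0$, take the columns of an $r\times r$ minor of largest absolute value. Cramer's rule gives coefficients in $[-1,1]$.

Let $d\ge1$. The minors of all sizes with columns in $\mathcal F$ form a scalar family. Let $\mathcal H=\{h(u,\cdot):u\in U\}$ be given by Lemma 1 for this family. Write the family $[-1,1]\mathcal H$ as $\{g(z,\cdot):z\in Z\}$.

Fix $u_0\in U$. Choose orthogonal coordinates $(\tilde x,x_d)$ in which $h(u_0,0,x_d)$ has a zero of finite order $\nu$. For each $z_0\in Z$, apply (F2) at $(u_0,z_0,0)$ to divide $g(z,x)$ by $h(u,x)$. Now use the compactness of $Z$, and then that of $U$. It follows that $\mathcal H$ is a union of finitely many pieces with the following property. Each piece has its own coordinates, an integer $\nu$, a family $\mathcal A$ in $d$ variables, and a family $\mathcal R$ in $d-1$ variables, such that
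$$g=ah+\sum_{l<\nu}R_l(\tilde x)x_d^l,\qquad a\in\mathcal A,\quad R_l\in\mathcal R,\tag{2.2}$$
for every $h$ in the piece and every $g\in[-1,1]\mathcal H$. None of these objects depends on $V$.

Write each $r\times r$ minor with columns in $V$ as a constant times a member of $\mathcal H$. Choose a minor $\kappa h$ for which the absolute value of the constant is largest. It is nonzero. Let $v_1,\dots,v_r$ be its columns. Cramer's rule, after division by $\kappa$, gives
$$hv=\sum_{j\le r}g_j(v)v_j,\qquad g_j(v)\in[-1,1]\mathcal H,\quad v\in V.$$
Apply (2.2) to $g_j(v)$, obtaining $a_j(v)$ and $R_{jl}(v)$, and set $\hat v=v-\sum_ja_j(v)v_j$. Then
$$h\hat v=\sum_{j\le r}\sum_{l<\nu}R_{jl}(v)x_d^lv_j.\tag{2.3}$$

The vectors $R(v)=(R_{jl}(v))$ lie in $\mathcal R^{r\nu}$, which is one of finitely many fixed families in $d-1$ variables. By induction, there is a set $W\subset V$ of bounded size such that $R(v)=\sum_{u\in W}c_{vu}R(u)$ for all $v\in V$, with the $c_{vu}$ in a fixed family. If $\nu=0$, take $W$ empty. Since $h\ne0$, equation (2.3) yields $\hat v=\sum_{u\in W}c_{vu}\hat u$. That is,
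$$v=\sum_{u\in W}c_{vu}u+\sum_{j\le r}\Big(a_j(v)-\sum_{u\in W}c_{vu}a_j(u)\Big)v_j.$$
Take $V_0=W\cup\{v_1,\dots,v_r\}$. The coefficients arise from fixed families by a bounded number of ring operations, so they lie in a fixed family. ∎

### 2.3. A Smooth Representation under Arbitrary Normalization

The next theorem is deterministic.

**THEOREM 1.** *Under AN, there are integers $L$ and $N$, a constant $C_0\ge1$, and a probability measure $\pi$ on $\Phi$, all depending only on $(s,\mathcal X,\Theta,\Gamma)$, with the following property. For every nonempty finite $\Theta_0\subset\Theta$ and every $w:\Theta_0\to(0,\infty)$, there are points $\theta_1,\dots,\theta_N\in\Theta_0$ and maps*
$$l:\Theta_0\to\{1,\dots,L\},\qquad y:\Theta_0\to(0,1)^p,\qquad\rho:\Theta_0\to(0,1],$$
*which do not depend on $M$. For every realization of $M$, there are $C^2$ functions $f_1,\dots,f_L$ on $(0,1)^p$ and a finite number $B$, measurable in $M$, such that*

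*(a) $G(\theta)/w(\theta)=\rho(\theta)f_{l(\theta)}(y(\theta))$ for all $\theta\in\Theta_0$;*

*(b) each $f_l$, its gradient, and its Hessian have norm at most $C_0B$;*

*(c) $\pi\{\phi:\max_{j\le N}|G(\theta_j,\phi)|/w(\theta_j)\ge B\}\ge1/2$.*

**Comments.** 1. By (c) and Fubini's theorem, for every $K>0$,
$$P(B>K)\le2\sum_{j\le N}\int P\big(|G(\theta_j,\phi)|>Kw(\theta_j)\big)\pi(d\phi).\tag{2.4}$$

2. If $l(\theta)=l(\bar\theta)$, then (a) and (b) give
$$\left|\frac{G(\theta)}{w(\theta)}-\frac{G(\bar\theta)}{w(\bar\theta)}\right|\le C_0B\big(|\rho(\theta)-\rho(\bar\theta)|+|y(\theta)-y(\bar\theta)|\big).\tag{2.5}$$
This is the Lipschitz condition mentioned in the introduction.

3. The proof uses the structure $R_{\rm an}$. A set is *definable* in it if it is built from semialgebraic sets and graphs of analytic functions restricted to compact boxes, using Boolean operations, products, and projections. This structure is o-minimal [8]. Consequently, a definable family of nonempty sets has a definable selection, and definable maps do not raise dimension [21].

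We also use the Yomdin–Gromov parametrization theorem, in the form of Pila and Wilkie [15, Section 5]:

(F3) Let $\{X_\eta\}$ be a definable family of subsets of a fixed bounded set, each of dimension at most $p$. There are constants $L$ and $A$ such that each $X_\eta$ is the union of the images of at most $L$ maps $(0,1)^p\to X_\eta$ of class $C^2$ whose partial derivatives of order at most two are bounded by $A$.

Their statement gives this after rescaling the bounded set and adding dummy variables.

**Proof of Theorem 1.** Enlarge $\overline\Theta$ to a finite union $T$ of closed boxes, and enlarge $\Gamma$ in the same way, so that AN still holds.

*Step 1: generators.* For each $x_0\in\mathcal X$, apply Lemma 2 to the family
$$\{a\,s(x_0+\cdot,\theta,\gamma):a\in[0,1],\ \theta\in T,\ \gamma\in\Gamma\}.$$
We may assume that the coefficient family contains zero and is indexed by a finite union of closed boxes. Choose $\delta(x_0)>0$ so small that two conditions hold. First, $s$ is analytic near $\{x\in R^d:|x-x_0|_\infty\le\delta(x_0)\}\times T\times\Gamma$. Second, the function defining the coefficient family extends holomorphically to a neighborhood of its index set times the closed complex polydisc of radius $\delta(x_0)$.

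Cover $\mathcal X$ by finitely many open cubes $E_i$ with centers $x_i$ and half-widths $\delta_i/2$, where $\delta_i=\delta(x_i)$. Let $\{\chi_i\}$ be a Lipschitz partition of unity on $\mathcal X$ with $\chi_i=0$ outside $E_i$.

Given $\Theta_0$ and $w$, put $w_0=\min_{\Theta_0}w$ and $a(\theta)=w_0/w(\theta)$. For each $i$, Lemma 2 selects generators from the germs at $x_i$ of the functions $a(\theta)s(\cdot,\theta)$, $\theta\in\Theta_0$. List all the selected parameter values as $\theta_1,\dots,\theta_N$, padding the list so that $N$ is fixed. Put $a_j=a(\theta_j)$.

Collect the indices of all coefficients in one vector $\tau$, which ranges over a fixed finite union $Y$ of closed boxes. For each $\theta\in\Theta_0$, the system
$$a\,s(x,\theta)=\sum_{j\le N}c_{ij}(\tau,x)\,a_js(x,\theta_j)\qquad\text{for all }i\text{ and all }x\in E_i\tag{2.6}$$
has a solution $\tau\in Y$ when $a=a(\theta)$. Here identities of germs extend to $E_i$ by analytic continuation. The functions $c_{ij}$ do not depend on $\Theta_0$, $w$, or $\gamma$.

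*Step 2: reduction to $p$ dimensions.* Regard $\eta=(\gamma,a_1,\theta_1,\dots,a_N,\theta_N)$ as a variable in $\Gamma\times([0,1]\times T)^N$. For $\theta\in T$, let $a^*(\eta,\theta)$ be the largest $a\in[0,1]$ for which (2.6) has a solution in $Y$. The maximum exists, because $a=0$ is feasible and the set of solutions $(a,\tau)$ is compact.

System (2.6) is a definable condition. Thus $a^*$ is definable, and there is a definable solution $\tau^*(\eta,\theta)$ for $a=a^*(\eta,\theta)$. The sets $X_\eta=\tau^*(\eta,T)\subset Y$ form a definable family and have dimension at most $p$. Apply (F3) to this family.

Return to the value of $\eta$ found in Step 1, and let $\psi_1,\dots,\psi_L$ parametrize $X_\eta$. For $\theta\in\Theta_0$, choose $l(\theta)$ and $y(\theta)$ with $\psi_{l(\theta)}(y(\theta))=\tau^*(\eta,\theta)$. Put $\rho(\theta)=a(\theta)/a^*(\eta,\theta)$, which lies in $(0,1]$ by Step 1. Define
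$$g(\tau)=\sum_{i,j}\frac1{w(\theta_j)}\int_{E_i\cap\mathcal X}\chi_i(x)c_{ij}(\tau,x)s(x,\theta_j)'M(dx),\qquad f_l=g\circ\psi_l.$$
By (2.6), $a^*(\eta,\theta)G(\theta)=w_0\,g(\tau^*(\eta,\theta))$. This proves (a).

*Step 3: derivative bounds.* For each multi-index $\alpha$, the function $\chi_i(x)((x-x_i)/\delta_i)^\alpha$ has $BL$ norm at most $C(1+|\alpha|)2^{-|\alpha|}$. Hence there is a constant $c_0>0$ such that the functions
$$\phi_{i\alpha}(x)=c_0(3/2)^{|\alpha|}\chi_i(x)\big((x-x_i)/\delta_i\big)^\alpha$$
satisfy $\sum_{i,\alpha}\|\phi_{i\alpha}\|_{BL}\le1$. Set
$$B=\max_{i,\alpha,j}|G(\theta_j,\phi_{i\alpha})|/w(\theta_j).$$
The maximum is attained, since the terms tend to zero as $|\alpha|\to\infty$.

For $\tau\in Y$ and $|\beta|\le2$, expand $\partial_\tau^\beta c_{ij}(\tau,x)$ in powers of $(x-x_i)/\delta_i$. By Cauchy's estimates, the coefficients are bounded by $C$. The series converges uniformly on $E_i$, and termwise integration gives
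$$|\partial^\beta g(\tau)|\le C\sum_\alpha(2/3)^{|\alpha|}B\le CB.$$
Part (b) follows from the chain rule.

Finally, let $\pi$ be the law of $\sum_{i,\alpha}\xi_{i\alpha}\phi_{i\alpha}$, where the $\xi_{i\alpha}$ are independent symmetric signs. Take $(i,\alpha,j)$ attaining $B$, and condition on all signs other than $\xi_{i\alpha}$. Since $\max(|u+v|,|u-v|)\ge|v|$, at least one of the two values of that sign gives $|G(\theta_j,\phi)|/w(\theta_j)\ge B$. This proves (c). ∎

### 2.4. A Sharp Union Bound

Covering arguments based on (2.5) alone would give the factor $\epsilon^{-p-1}$. The following lemma reduces it to $\epsilon^{-p/2}$. It adapts the method of Dudley [9] and of Bronshtein and Ivanov [5] for approximating convex bodies by polytopes.

**LEMMA 3.** *Let $A$ be a nonempty finite set, let $y:A\to(0,1)^p$ and $v:A\to R$ be arbitrary, and let $\delta\in(0,1]$. There is a set $A_0\subset A$ with at most $c_p\delta^{-p/2}$ elements, where $c_p$ depends only on $p$, such that*
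$$\max_A(f\circ y-v)\le\max_{A_0}(f\circ y-v)+\delta$$
*for every $C^2$ function $f$ on $(0,1)^p$ whose gradient and Hessian have norm at most one.*

**Proof of Lemma 3.** Put $\ell_b(\theta)=b'y(\theta)-|y(\theta)|^2/2-v(\theta)$. Call a pair $(b,\theta)$ *active* if $|b|\le1+\sqrt p$ and $\theta$ maximizes $\ell_b$ over $A$. For active pairs, $b+y(\theta)$ lies in the ball of radius $1+2\sqrt p$. Partition this ball into at most $c_p\delta^{-p/2}$ cells of diameter at most $2\sqrt\delta$. Select one active pair for each occupied cell, and let $A_0$ consist of their second components.

Let $\theta^*$ maximize $f\circ y-v$. Put $y^*=y(\theta^*)$ and $b=\nabla f(y^*)+y^*$. By Taylor's theorem, for every $\theta\in A$,
$$0\ge(f\circ y-v)(\theta)-(f\circ y-v)(\theta^*)\ge\ell_b(\theta)-\ell_b(\theta^*).\tag{2.7}$$
Thus $(b,\theta^*)$ is active. Let $(\bar b,\bar\theta)$ be the selected pair in its cell, and put $\bar y=y(\bar\theta)$. Since $\ell_{\bar b}(\theta^*)\le\ell_{\bar b}(\bar\theta)$,
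$$\ell_b(\theta^*)-\ell_b(\bar\theta)\le(b-\bar b)'(y^*-\bar y)\le\tfrac14|b-\bar b+y^*-\bar y|^2\le\delta.$$
Now use the second inequality of (2.7) with $\theta=\bar\theta$. ∎

We can now prove the main result.

**THEOREM 2.** *Suppose AN holds.*

*(a) For every random measure $M$, every normalization $w$, every $\epsilon\in(0,1]$, and every $K\ge1$,*
$$P\Big(\sup_{\theta\in\Theta}\frac{|G(\theta)|}{w(\theta)}>1+\epsilon\Big)\le C\Big(\frac K\epsilon\Big)^{p/2}\sup_\theta P\big(|G(\theta)|>w(\theta)\big)+C\sup_{\theta,\phi}P\big(|G(\theta,\phi)|>Kw(\theta)\big).$$
*In particular, (1.1) holds.*

*(b) Suppose that at some interior point of $\Theta$ the $p+1$ functions $s,\partial s/\partial\theta_1,\dots,\partial s/\partial\theta_p$ are linearly independent on $\mathcal X$. Then there are a normalization $w$ and a constant $c$ such that, for each $\epsilon\in(0,1]$, some $M$ satisfies*
$$P\big(\sup_\Theta|G|/w>1+\epsilon\big)=1,\qquad\sup_{\theta,\phi}P\big(|G(\theta,\phi)|>w(\theta)\big)\le c\,\epsilon^{p/2}.$$

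**Comments.** 1. Part (b) shows that $\epsilon^{-p/2}$ is the exact order of the cost of uniformity in each model that satisfies the rank condition.

2. The factor $K$ allows cruder bounds for the reweighted criteria. With dependent data, for example, $w$ can be based on the exact standard deviation of $G(\theta)$, while that of $G(\theta,\phi)$ need only be bounded by $K$ times as much.

**Proof of Theorem 2.** For part (a), by (2.1) it suffices to treat a finite set $\Theta_0\subset\{w<\infty\}$. Apply Theorem 1. On each nonempty set $\{\theta:l(\theta)=l\}$, apply Lemma 3 with
$$v=\frac1{C_0K\rho},\qquad\delta=\frac{\epsilon}{C_0K}.$$
The union $\Theta_1$ of the resulting subsets is nonrandom and has at most $C(K/\epsilon)^{p/2}$ elements.

Suppose that $B\le K$ and that $|G(\theta)|>(1+\epsilon)w(\theta)$ for some $\theta\in\Theta_0$. For a suitable sign, $f=\pm f_{l(\theta)}/(C_0K)$ satisfies the derivative bounds of Lemma 3, and
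$$f(y(\theta))-v(\theta)>\epsilon v(\theta)\ge\delta.$$
Hence $f(y(\bar\theta))>v(\bar\theta)$ for some $\bar\theta\in\Theta_1$ with $l(\bar\theta)=l(\theta)$. This implies $|G(\bar\theta)|>w(\bar\theta)$. The probability in question is therefore at most
$$\sum_{\theta\in\Theta_1}P\big(|G(\theta)|>w(\theta)\big)+P(B>K),$$
and (2.4) completes the proof of (a). For (1.1), take $K=1$ and note that $1\in\Phi$.

For part (b), linear independence provides points $x_0,\dots,x_p\in\mathcal X$ and coordinate vectors $e_0,\dots,e_p\in R^m$ with the following property. If $h_i(\theta)=e_i's(x_i,\theta)$, then the square matrix $(h,\partial h/\partial\theta')$ is nonsingular on some open subset of $\Theta$. No $h_i$ can vanish on an open part of that subset. After changing the signs of some $e_i$, we can therefore find a ball $O\subset\Theta$ on which all $h_i$ are positive and $h/|h|$ is a diffeomorphism onto an open subset $S$ of the unit sphere in $R^{p+1}$.

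Let $w=|h|$ on $O$ and $w=\infty$ elsewhere. Let $U$ be uniformly distributed on $S$, and put
$$M=(1+2\epsilon)\sum_iU_ie_i\delta_{x_i}.$$
Then $\sup|G|/w=1+2\epsilon$. For $\theta\in O$, positivity gives $|G(\theta,\phi)|\le(1+2\epsilon)U'h(\theta)$. This exceeds $|h(\theta)|$ only if $U$ lies within distance $2\sqrt\epsilon$ of $h(\theta)/|h(\theta)|$, an event of probability at most $c\,\epsilon^{p/2}$. ∎

### 2.5. Convergence in Probability, Almost Surely, and in Distribution

Consider sequences of random measures $M_n$ and normalizations $w_n$. Write $H_n(\theta,\phi)=G_n(\theta,\phi)/w_n(\theta)$ and $H_n(\theta)=H_n(\theta,1)$. Let $H_n^*$ be defined from a second sequence $M_n^*$, with the same $w_n$ and the same $\gamma$. For random vectors $X$ and $X^*$, let $d_{BL}(X,X^*)$ be the supremum of $|Ef(X)-Ef(X^*)|$ over functions that are bounded by one and 1-Lipschitz in the maximum norm.

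The labels extend those of [2]. The letters P and U stand for pointwise and uniform, W and S for weak and strong, and BD, CON, and DIST for boundedness, convergence, and distribution. Each pointwise assumption is required for **every nonrandom sequence** of parameter values in $\Theta$. This is stronger than the fixed-$\theta$ assumptions of [2], and it is what a probability inequality valid for each $\theta$ supplies. Null sets may depend on the sequence and on $\phi$.

**Assumption P-WBD.** $H_n(\theta_n,\phi)=O_p(1)$ for each $\phi\in\Phi$.

**Assumption P-SBD.** $H_n(\theta_n,\phi)=O(1)$ a.s. for each $\phi\in\Phi$.

**Assumption P-WCON.** $H_n(\theta_n)\to_p0$.

**Assumption P-SCON($c$).** $\limsup_n|H_n(\theta_n)|\le c$ a.s.

**Assumption P-DIST.** $d_{BL}\big((H_n(\theta_n^j))_{j\le J},(H_n^*(\theta_n^j))_{j\le J}\big)\to0$ for each fixed $J$.

**Property U-WCON.** $\sup_\Theta|H_n|\to_p0$.

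**Property U-SCON($c$).** $\limsup_n\sup_\Theta|H_n|\le c$ a.s.

**Property U-DIST.** $d_{BL}\big((H_n(\theta))_{\theta\in\Theta_n},(H_n^*(\theta))_{\theta\in\Theta_n}\big)\to0$ for all nonrandom finite sets $\Theta_n\subset\Theta$, however fast their sizes grow.

**THEOREM 3.** *Suppose AN holds.*

*(a) P-WBD ⇒ $\sup_\Theta|H_n|=O_p(1)$. Also, P-WBD & P-WCON ⇒ U-WCON.*

*(b) For every $c\ge0$, P-SBD & P-SCON($c$) ⇒ U-SCON($c$).*

*(c) P-WBD for both sequences & P-DIST ⇒ U-DIST.*

**Comment.** Each uniform property clearly implies its pointwise counterpart. Part (b) with $c=0$ gives uniform almost sure convergence. With $c>0$, it transfers an almost sure rate together with its constant.

**Proof of Theorem 3.** Let $X_n=\sup_\Theta|H_n|$. For parts (a) and (b), use (2.1) to choose finite sets $\Theta_n\subset\{w_n<\infty\}$ with
$$P\big(\max_{\Theta_n}|H_n|<\min(X_n,n)-1/n\big)\le2^{-n}.\tag{2.8}$$
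By the Borel–Cantelli lemma, it suffices to prove these parts for the maxima over $\Theta_n$. In part (c), the sets $\Theta_n$ are given, and points with $w_n=\infty$ can be discarded.

Apply Theorem 1 to $\Theta_n$ and $w_n$, obtaining points $\theta_{jn}$ and variables $B_n$. Under P-WBD, inequality (2.4), Fatou's lemma, and dominated convergence give $B_n=O_p(1)$.

Under P-SBD, put $S(\phi)=\sup_n\max_j|H_n(\theta_{jn},\phi)|$. By Fubini's theorem, for almost every outcome, $S(\phi)$ is finite for $\pi$-almost every $\phi$. For such an outcome, choose $K$ with $\pi(S>K)<1/2$. Theorem 1(c) forces $B_n\le K$ for all $n$. Thus $B_n=O(1)$ a.s.

Fix $\delta>0$. Partition the range of $(l,y,\rho)$ into small cells, and select one parameter value from each occupied cell. By (2.5), there are an integer $J$ that does not depend on $n$, nonrandom points $\theta_n^1,\dots,\theta_n^J\in\Theta_n$, and nonrandom maps $j_n$ such that
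$$\max_{\theta\in\Theta_n}\big|H_n(\theta)-H_n(\theta_n^{j_n(\theta)})\big|\le\delta B_n.\tag{2.9}$$
The same points and maps serve for $H_n^*$, with $B_n^*$ in place of $B_n$.

The first assertion of (a) follows from $\max_{\Theta_n}|H_n|\le C_0B_n$. The rest of (a), and part (b), follow from
$$\max_{\Theta_n}|H_n|\le\max_{j\le J}|H_n(\theta_n^j)|+\delta B_n$$
on letting $n\to\infty$ and then $\delta\to0$ along a sequence.

For (c), inequality (2.9) bounds the distance in U-DIST by the distance in P-DIST plus $E\min(\delta B_n,2)+E\min(\delta B_n^*,2)$. Take limits in the same order. ∎

## 3. GENERIC UNIFORM LAWS OF LARGE NUMBERS AND THEIR REFINEMENTS

### 3.1. Preliminaries

Let $Z_1,\dots,Z_n$ be random elements of a measurable space, with an arbitrary joint law. The variables and functions below may depend on $n$.

**Assumption Q.** $q_t(z,\theta)=r_t(z)'s(x_t(z),\theta)$, where $s$ satisfies AN, the functions $r_t$ and $x_t$ are measurable with values in $R^m$ and $\mathcal X$, and $E|r_t(Z_t)|<\infty$ for each $t$.

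This product form resembles that of Pötscher and Prucha [18]. Their equicontinuous factor is replaced by an analytic one, and no bound uniform in $t$ is placed on $r_t$. The form covers least squares criteria and scores for analytic regression functions with bounded regressors, where the errors and any regressors that enter linearly may be unbounded. It also covers logit and probit likelihoods with bounded regressors.

Write $q_t(\theta)=q_t(Z_t,\theta)$, $R_t=r_t(Z_t)$, and $X_t=x_t(Z_t)$. With $M_n=\sum_t(R_t\delta_{X_t}-ER_t\delta_{X_t})$, we have
$$G_n(\theta,\phi)=\sum_{t=1}^n\big(\phi(X_t)q_t(\theta)-E\phi(X_t)q_t(\theta)\big).$$

### 3.2. Generic Uniform LLN's with Relative Error

**THEOREM 4.** *Suppose Q holds and $w_n(\theta)\ge\sum_tE|q_t(\theta)|$ for all $n$ and $\theta$.*

*(a) P-WCON ⇔ U-WCON.*

*(b) If the functions $q_t$ are nonnegative, then P-SCON(0) ⇔ U-SCON(0).*

**Comment.** For a nonnegative criterion with positive expectation, the ratio $\sum_tq_t(\theta)/\sum_tEq_t(\theta)$ therefore tends to one uniformly if and only if it does so along every nonrandom sequence. This holds both in probability and almost surely. No multiplier condition is needed, and there is no counterpart of Assumptions DM, TSE, or P-SLLN2 of [2].

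**Proof of Theorem 4.** We have $E|H_n(\theta,\phi)|\le2$, so P-WBD holds. If $q_t\ge0$, then
$$|H_n(\theta,\phi)|\le\frac{\sum_t(q_t(\theta)+Eq_t(\theta))}{w_n(\theta)}\le|H_n(\theta)|+2.$$
Thus P-SCON(0) implies P-SBD. Apply Theorem 3. ∎

### 3.3. Generic Uniform Exponential Inequalities

**THEOREM 5.** *Suppose AN holds, and let $u\ge1$.*

*(a) Let $\sigma$ and $b$ be nonnegative nonrandom functions on $\Theta$ with $\sigma+b>0$. Suppose that for all $\theta\in\Theta$, $\phi\in\Phi$, and $v>0$,*
$$P\big(|G(\theta,\phi)|>\sigma(\theta)\sqrt{2v}+b(\theta)v\big)\le Ae^{-v}.$$
*Then*
$$P\big(|G(\theta)|>\sigma(\theta)\sqrt{2u}+b(\theta)u\text{ for some }\theta\big)\le CAu^{p/2}e^{-u}.$$

*(b) Let $a_t(\theta)=r_t's(x_t,\theta)$, with $r_t\in R^m$ and $x_t\in\mathcal X$ nonrandom. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, or independent symmetric signs. With $0/0=0$,*
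$$P\Big(\sup_{\theta\in\Theta}\frac{|\sum_t\xi_ta_t(\theta)|}{(\sum_ta_t(\theta)^2)^{1/2}}>u\Big)\le Cu^{p-1}e^{-u^2/2}.$$

**Comments.** 1. Part (a) applies whatever form of dependence produced the pointwise inequality. The variance term and the exponent are unchanged.

2. Let $U_t$ be independent symmetric errors. Conditioning on their absolute values shows that the bound in (b) also holds for
$$\sup_\theta\frac{|\sum_tU_ta_t(\theta)|}{(\sum_tU_t^2a_t(\theta)^2)^{1/2}}.$$
This is true for every sample size and design, with arbitrary heteroskedasticity and no moments.

3. The order in (b) is that of the Gaussian tube formula [13,20], and it is attained under the rank condition of Theorem 2(b). Take the vector $a(\theta)$ to be the $h(\theta)$ of that proof. With normal $\xi$, the supremum is then $|\xi|$ whenever $\xi/|\xi|\in S$, and $|\xi|^2$ is an independent $\chi^2_{p+1}$ variable.

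**Proof of Theorem 5.** For (a), put $\epsilon=1/u$ and $v=u/(1+\epsilon)^2\ge u-2$. Apply (1.1) with $w=\sigma\sqrt{2v}+bv$, noting that $(1+\epsilon)w\le\sigma\sqrt{2u}+bu$.

For (b), put $\epsilon=u^{-2}$ and $\lambda=u/(1+\epsilon)$, so that $\lambda\ge u/2$ and $\lambda^2\ge u^2-2$. Let $w=\lambda(\sum_ta_t^2)^{1/2}$ where this is positive, and $w=\infty$ elsewhere. Pinelis [16] shows that the two-sided tail of a unit-variance linear combination of independent symmetric signs is at most $2e^3/9$ times the standard normal one. Since $|\phi|\le1$, in either case each probability on the right of (1.1) is at most
$$C\lambda^{-1}e^{-\lambda^2/2}\le Cu^{-1}e^{-u^2/2}.$$
Finally, $\epsilon^{-p/2}=u^p$. ∎

### 3.4. Studentized Suprema without Trimming

Tests such as those of Bierens [4] and Hansen [12] maximize a studentized statistic over a parameter that is absent under the null hypothesis. Their theory keeps the variance away from zero, which in general means trimming the parameter space. For independent observations, Assumption Q and a pointwise Lindeberg condition make this unnecessary.

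Let $\sigma_n^2(\theta)=\sum_tEq_t(\theta)^2$, $\hat\sigma_n^2(\theta)=\sum_tq_t(\theta)^2$, and $\Theta_n^+=\{\sigma_n>0\}$. Let the $\xi_t$ be independent standard normal variables, independent of the data. With $0/0=0$, define
$$T_n=\sup_{\theta\in\Theta}\frac{|\sum_tq_t(\theta)|}{\hat\sigma_n(\theta)},\qquad T_n^*=\sup_{\theta\in\Theta}\frac{|\sum_t\xi_tq_t(\theta)|}{\hat\sigma_n(\theta)}.$$
Let $F_n$ be the distribution function of $T_n$, and let $F_n^*$ be the conditional distribution function of $T_n^*$ given the data.

**Assumption P-LIND.** For each $n$, the $Z_t$ are independent, $E|R_t|^2<\infty$, $Eq_t(\theta)=0$ for all $t$ and $\theta$, and $\Theta_n^+$ is nonempty. For every $\epsilon>0$,
$$\sup_{\theta\in\Theta_n^+}\sigma_n^{-2}(\theta)\sum_tEq_t(\theta)^2\,1\big(|q_t(\theta)|>\epsilon\sigma_n(\theta)\big)\to0.$$

**THEOREM 6.** *Q & P-LIND ⇒ $\sup_u|F_n^*(u)-F_n(u)|\to_p0$, and $P(F_n^*(T_n)>1-\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

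**Comment.** The supremum in P-LIND is outside the expectation, and the displayed condition is Lindeberg's condition along nonrandom sequences. Because triangular arrays are allowed, the theorem covers drifting distributions under which the variance degenerates at arbitrary rates.

**Proof of Theorem 6.** By continuity and separability, almost surely $q_t(\theta)=0$ for all $t$ and all $\theta\notin\Theta_n^+$. Let $w_n=\sigma_n$ on $\Theta_n^+$, and $w_n=\infty$ elsewhere.

For sequences $\theta_n,\bar\theta_n\in\Theta_n^+$, put $U_t=q_t(\theta_n)/\sigma_n(\theta_n)$ and $V_t=q_t(\bar\theta_n)/\sigma_n(\bar\theta_n)$. Then
$$\sum_t(U_tV_t-EU_tV_t)\to_p0.\tag{3.1}$$
Indeed, the terms with $U_t^2+V_t^2>\epsilon$ contribute $o(1)$ in $L^1$ by P-LIND, and the sum of the other terms has variance at most $\epsilon$. The functions $q_t^2$ satisfy Q with $s\otimes s$ in place of $s$. Hence (3.1) and Theorem 4(a) give
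$$\sup_{\Theta_n^+}|\hat\sigma_n^2/\sigma_n^2-1|\to_p0.\tag{3.2}$$

Let $M_n^*=\sum_t\xi_tR_t\delta_{X_t}$. Both $H_n(\theta,\phi)$ and $H_n^*(\theta,\phi)$ have mean zero and variance at most one, so both satisfy P-WBD. By Theorem 3(a) and (3.2),
$$T_n-\sup_\Theta|H_n|\to_p0,\qquad T_n^*-\sup_\Theta|H_n^*|\to_p0.$$
Choose $\Theta_n$ so that (2.8) holds for both sequences. By (2.9), the statistics $T_n$ and $T_n^*$ differ from $\max_{j\le J}|H_n(\theta_n^j)|$ and $\max_{j\le J}|H_n^*(\theta_n^j)|$ by at most $\delta B_n+o_p(1)$ and $\delta B_n^*+o_p(1)$, respectively. Here $B_n$ and $B_n^*$ are $O_p(1)$ and do not depend on $\delta$.

Let $\Sigma_n$ be the covariance matrix of $(H_n(\theta_n^j))_{j\le J}$. The Lindeberg–Feller theorem, applied along subsequences on which $\Sigma_n$ converges, shows that the $d_{BL}$ distance from this vector to $N(0,\Sigma_n)$ tends to zero. Given the data, the starred vector is $N(0,\hat\Sigma_n)$, and $\hat\Sigma_n-\Sigma_n\to_p0$ by (3.1). Letting $\delta\to0$, we find that the $d_{BL}$ distance $D_n$ between $F_n$ and $F_n^*$ tends to zero in probability.

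If $T$ is the supremum of the absolute value of a separable centered Gaussian process with unit variances, and $T<\infty$ a.s., then
$$P(|T-u|\le\eta)\le4\eta(ET+1)\qquad\text{for all }u\text{ and all }\eta>0;$$
see Chernozhukov, Chetverikov, and Kato [6, Corollary 2.1]. Theorem 5(b) gives $E(T_n^*\mid\text{data})\le C$. Thus $F_n^*$ has Lipschitz constant at most $C$ whenever $\hat\sigma_n\not\equiv0$, and by (3.2) this event has probability tending to one. On it,
$$\sup_u|F_n^*(u)-F_n(u)|\le D_n/\eta+C\eta\qquad\text{for all }\eta\in(0,1].$$
This proves the first assertion. It also shows that the largest jump of $F_n$ tends to zero. Therefore $F_n(T_n)$ is asymptotically uniform on $[0,1]$, and so is $F_n^*(T_n)$. ∎

### 3.5. The Role of the Assumptions

*The multipliers are needed.* Let $s(x,\theta)=e^{x\theta}$ on $[0,1]^2$ and $w\equiv1$. Finite linear combinations of the functions $e^{x\theta}$ are dense in $C[0,1]$. Choose uniformly at random one of $k$ continuous bumps of height 3 with disjoint supports, and let $G$ approximate it within $1/2$. Then $\sup|G|>2$ surely, while $P(|G(\theta)|>1)\le1/k$ for every $\theta$. Thus (1.1) fails if only $\phi=1$ is used.

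*Boundedness of $\mathcal X$ is needed.* Let $s(x,\theta)=\cos(x\theta)$, $\Theta=[0,1]$, and $x_t=2\pi10^t$. Put $G_n(\theta)=\sum_{t\le n}\xi_ts(x_t,\theta)$, where the $\xi_t$ are independent symmetric signs, and let $w_n=n^{3/4}$. Hoeffding's inequality shows that the pointwise probabilities in (1.1) tend to zero uniformly, and that $H_n(\theta_n,\phi)\to0$ a.s. for every sequence $\theta_n$ and every $\phi$.

On the other hand, the set $\{\theta:\xi_t\cos(x_t\theta)\ge1/2\}$ consists of intervals of length $10^{-t}/3$ repeated with period $10^{-t}$. Each interval at stage $t$ contains an interval at stage $t+1$. Hence $\sup_\theta G_n(\theta)\ge n/2$, and both (1.1) and U-WCON fail.

*Infinite differentiability does not suffice.* Let $\psi_t$ be smooth functions on $[0,1]$ with disjoint supports, and let $\bar x_t$ satisfy $\psi_t(\bar x_t)=1$. Choose $\kappa_t>0$ so that $\kappa_t\psi_t(x)\cos(2\pi10^t\theta)$ has $C^t$ norm at most $2^{-t}$. The sum $s(x,\theta)$ of these functions is infinitely differentiable on $[0,1]^2$. The measure $M_n=\sum_{t\le n}\xi_t\kappa_t^{-1}\delta_{\bar x_t}$ produces the same $G_n$ as in the preceding example, and the same conclusions hold.
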